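# Sharp Perturbation Thresholds for Discrete Hyper-graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discrete gradient assignment, which matches two $n$-node hyper-graphs of order $m$ by repeated Hungarian steps. Yan et al. proved that, in the absence of ties, a score-preserving perturbation with parameters $\alpha_2,\dots,\alpha_m$ makes it converge. Their parameters grow to order $n^{m(m-1)}$, and they give no iteration bound. For fixed $m$ and affinities in $[0,1]$, we determine how large the perturbation must be.

For $n\ge4m^2$, any deterministic Hungarian routine and suitable $\alpha_q=O(\alpha_2)$, the iteration converges from every start when $\alpha_2>n$. It does so in $O(n)$ steps when $\alpha_2\ge n+1$. No $\alpha_2<n$ suffices in the worst case. We then add a step that splits long cycles. With it, parameters of size $(2+\varepsilon)\sqrt{n/(m-1)}$ suffice, for fixed $\varepsilon>0$ and large $n$, to reach a fixed point in $O(n/\varepsilon)$ Hungarian calls without lowering the score. The constant 2 is optimal: below it, such a fixed point may not exist, and deciding whether it does is NP-hard.

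## 1. Introduction

Hyper-graph matching seeks a correspondence between two feature sets that preserves relations among $m$ features at a time. The problem is NP-hard, and most solvers relax it to a continuous domain and round at the end [4, 10]. Discrete solvers avoid the rounding by solving one linear assignment problem per iteration, but they may oscillate.

Yan et al. [18] analysed this effect for *Hyper Discrete Gradient Assignment* (HDGA). Assuming that no ties occur, they showed that HDGA ends in an $m$-periodic orbit, called an $m$-circle. Their main result, Theorem 2 of [18], says that adding weights $\alpha_q$ to the tensor entries of multiplicity $q$ forces a fixed point. For general tensors the proof takes $\alpha_q$ of order $n^{q(q-1)}$ and does not bound the number of iterations.

The size of these weights matters. They do not change the ranking of the assignments, but they penalise every move. Once they are large enough, every assignment is a fixed point, and being one says nothing about the solution.

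In this paper we find the optimal sizes. Fix $m\ge2$, let the affinities lie in $[0,1]$, and put $\sigma=\sqrt{n/(m-1)}$.

i) **HDGA itself has threshold $\alpha_2=n$.** This holds for $n\ge4m^2$, and for all $n\ge m$ if $m\le3$. The other parameters are $O(\alpha_2)$, ties may be broken by any deterministic rule, and $\alpha_2\ge n+1$ gives convergence in $O(n)$ iterations (Theorems 1 and 3).

ii) **Reaching a fixed point without loss of score has threshold $2\sigma+O(1)$.** A variant of HDGA attains it in $O(n^{3/2})$ Hungarian calls. For fixed $\varepsilon>0$ and large $n$, it attains $(2+\varepsilon)\sigma$ in $O(n/\varepsilon)$ calls. For $c<2$, the corresponding decision problem at $c\sigma$ is NP-hard (Theorems 2–4).

iii) **No other perturbation improves the order.** For some tensors, every score-preserving perturbation that admits a fixed point has an entry of size $\Omega(\sqrt n)$ (Theorem 3).

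## 2. Related Work

The integer projected fixed point method [11] combines Hungarian steps with a continuous line search. Tian et al. [16] studied the 2-circles of second-order gradient assignment. Yan et al. [18] treated all orders, and [17] is a journal treatment of that scheme. For purely third-order tensors, [18] also suggests the smaller estimates $\alpha_2=n-1$ and $\alpha_3=n(n-1)^2$. Penalties for continuous relaxations are studied in [3, 7].

The strongest guarantees we know for discrete higher-order solvers are those of Nguyen et al. [12, 13]. For third-order problems they convexify the score by a term that is constant on assignments, and they prove monotone ascent and finite termination without a no-tie assumption. They give no polynomial iteration bound. The weight certified in [13] makes every assignment a fixed point of the Hungarian step. Section 3.3 shows that our perturbation is weaker by a factor $\Omega(n^{1/4})$ on every nonzero nonnegative third-order tensor.

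Several of our tools have precedents. Potential arguments for symmetric iterations go back to [6], and convexity yields ascent in [8, 12, 13]. Long alternating cycles are cut into pieces in the rounding procedure of Arora, Frieze and Kaplan [1] and in approximate matching [14]. Our stability condition is a form of $\varepsilon$-complementary slackness [2]. Distance-penalised augmentation appears in [15], and our iteration count parallels the nonconvex Frank–Wolfe analysis [9].

## 3. Algorithms and Convergence Analysis

### 3.1. Preliminaries and Notations

After adding dummy nodes, both hyper-graphs have $n\ge m\ge2$ nodes. A *pair* is an element of $[n]^2$. We view each assignment $x$ in the set $\Pi$ of permutation matrices both as a vector and as a set of $n$ pairs. Let $d(x,y)=|x\setminus y|$ be the Hamming distance, and let $(n)_j=n(n-1)\cdots(n-j+1)$.

All tensors are super-symmetric, of order $m$, and indexed by pairs. We write $T(u_1,\dots,u_m)$ for the multilinear form, and a pair in an argument stands for its unit vector. For an affinity tensor $H$, define the score and the gradient by
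$$S(x)=H(x,\dots,x),\qquad g_x=H(\cdot,x,\dots,x).$$
For $z=y-x$, Taylor's theorem gives a point $u$ on the segment $[x,y]$ with
$$T(y,\dots,y)-T(x,\dots,x)=m\,T(z,x,\dots,x)+\tbinom m2T(z,z,u,\dots,u).\tag{1}$$

**Definition 1** ([18]). The multiplicity $\mu(\tau)$ of a tuple $\tau$ is the largest number of times that one entry occurs in it. Given $\alpha_1=0$ and $\alpha_2,\dots,\alpha_m$, the perturbation $R$ has entries $R_\tau=\alpha_{\mu(\tau)}$. We put $F=H+R$.

By symmetry, $R(x,\dots,x)$ is constant on $\Pi$. Also, the vector $R(\cdot,x,\dots,x)$ takes one value on $x$ and another off $x$. Their difference is the *stiffness*
$$\rho=\sum_{\tau\in[n]^{m-1}}\big(\alpha_{\mu(1,\tau)}-\alpha_{\mu(\tau)}\big).$$
Only tuples containing 1 contribute. Of these, $(m-1)(n-1)_{m-2}$ have distinct entries and $O(n^{m-3})$ do not. Hence, for fixed $m$,
$$\rho=(m-1)(n-1)_{m-2}\,\alpha\ \text{ if }\alpha_2=\dots=\alpha_m=\alpha,\qquad \rho\le(1+O(1/n))(m-1)n^{m-2}\max_q|\alpha_q|\ \text{ always}.\tag{2}$$

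Let $H_d(v)$ be a maximiser of $v\cdot y$ over $y\in\Pi$. We assume only that $H_d$ is deterministic, that is, a function of $v$. A *fixed point* is an $x$ with $H_d(F(\cdot,x,\dots,x))=x$.

**Definition 2.** An assignment $x$ is *$\rho$-stable* if $g_x\cdot(y-x)\le\rho\,d(x,y)$ for all $y\in\Pi$. It is *strictly $\rho$-stable* if the inequality is strict for $y\ne x$.

Since $R(x-y,x,\dots,x)=\rho\,d(x,y)$, every fixed point is $\rho$-stable, and every strictly $\rho$-stable assignment is a fixed point.

### 3.2. Proposed Convergent Algorithms

We begin with the iteration of [18], left unchanged.

**Algorithm 1 (HDGA).** From any $m-1$ starting vectors, iterate
$$x_{k+1}=H_d\big(F(\cdot,x_{k-m+2},\dots,x_k)\big).$$

**Theorem 1.** *Let $H$ have entries in $[0,1]$, and set $\alpha_q=\gamma^{q-2}\alpha$ for $q\ge2$. Suppose that either*

*(a) $\gamma\ge m$ and $\beta:=\alpha\,(n)_{m-2}/n^{m-2}>n$, or*

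*(b) $\gamma\ge4m^2$, $n\ge4m^2$ and $\beta:=\alpha>n$.*

*Then Algorithm 1 reaches a fixed point from every start and stays there. If $\beta\ge n+1$, this takes $O(n)$ iterations, with a constant depending only on $m$ and $\gamma$.*

For third-order matching, (a) allows any $\alpha_2>n$ with $\alpha_3=3\alpha_2$. Some condition on ties is necessary. For $H=0$, $m=3$ and disjoint $x,y$, an inconsistent routine could output $x,y,x,y,\dots$ forever with these parameters.

Theorem 3 will show that $\alpha_2$ cannot be reduced below $n$. At that size, however, $\rho>n^{m-1}$ for large $n$, so every assignment is a fixed point. To go lower we must change the update.

The Hungarian step may propose a long cycle, and following all of it may overshoot. We therefore follow only an arc and close it with one extra pair. Closing has a bounded cost, the linear gain grows with the length of the arc, and the overshoot grows with its square. The best length balances these three terms.

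Let $H$ be nonnegative, and let $G,L>0$ satisfy
$$H(e,x,\dots,x)\le G,\qquad H(e,e',x_3,\dots,x_m)\le L$$
for all pairs $e,e'$ and all assignments $x,x_3,\dots,x_m$. Put
$$\Lambda=(m-1)L,\qquad \sigma=\sqrt{G/\Lambda}.$$

For assignments $x$ and $y$, relabel the columns so that $x$ is the identity. Then $y$ is a product of disjoint cycles. A *closed $k$-arc* of a cycle $(i_1\,\dots\,i_\ell)$ is a cycle $(i_{s+1}\,\dots\,i_{s+k})$, with indices modulo $\ell$. We regard it as an assignment that agrees with $x$ in all other rows.

**Algorithm 2 (gradient assignment with cycle splitting).** Given $x_0\in\Pi$ and $\varepsilon>0$, set $x=x_0$, $\lambda=((2+\varepsilon)\sigma+4)\Lambda$ and $k=\lceil\sigma\rceil+1$. Repeat the following steps.

1. Compute $y=H_d(g_x+\lambda x)$.
2. If $d(x,y)<\varepsilon\sigma$, return $y$.
3. If $y$ has a cycle longer than $k$, replace $x$ by the closed $k$-arc $x'$ of that cycle with the largest $g_x\cdot x'$.
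4. Otherwise apply whole cycles of $y$ to $x$, one at a time, until at least $\varepsilon\sigma$ rows have changed.

**Theorem 2.** *For every nonnegative $H$, Algorithm 2 stops after at most $1+n/(m\varepsilon)$ Hungarian calls and never lowers the score. Its output is a fixed point of HDGA for every perturbation of stiffness*
$$\rho\ge\big((2+3\varepsilon)\sigma+4\big)\Lambda.$$
*In particular, if $m$ is fixed and the entries lie in $[0,1]$, it suffices to take*
$$\alpha_2=\dots=\alpha_m=\Big((2+3\varepsilon)\sqrt{\tfrac n{m-1}}+4\Big)\big(1+O(1/n)\big).$$
*The choice $\varepsilon=\sqrt{(m-1)/n}$ gives $\alpha_q=2\sqrt{n/(m-1)}+O(1)$ in $O(n^{3/2})$ calls.*

These fixed points carry information. For entries in $[0,1]$ and bounded $\varepsilon$, the output $x$ satisfies $g_x\cdot(u-x)=O(n^{m-1/2})$ for every doubly stochastic $u$, whereas the trivial bound is $n^m$. Both theorems are proved in the Appendix.

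### 3.3. Implementation Details

**Choosing $G$ and $L$.** For entries in $[0,1]$ we may take $G=n^{m-1}$ and $L=n^{m-2}$. Sparse tensors allow smaller values, which one pass over $H$ computes:
$$G=\max_e\sum_{i_2,\dots,i_m}\max_{a_2,\dots,a_m}H_{e,(i_2,a_2),\dots,(i_m,a_m)},\qquad L=\max_{e,e'}\sum_{i_3,\dots,i_m}\max_{a_3,\dots,a_m}H_{e,e',(i_3,a_3),\dots,(i_m,a_m)}.$$

**Comparison with convexification.** Let $m=3$, and let $\phi>0$ be the largest Frobenius norm of a slice $H(e,\cdot,\cdot)$. By Cauchy–Schwarz we may take $G=n\phi$ and $L=\sqrt n\,\phi$. For fixed $\varepsilon$, Theorem 2 then needs stiffness $O(n^{3/4}\phi)$.

Proposition 3.4 of [13] adds the form
$$\tfrac{27}4\phi\sum_e\prod_{s=1}^3\big(\tfrac n3+\tfrac23x_s(e)\big).$$
Its stiffness is $\frac{27}4\phi\cdot\frac23\cdot\frac{(n+2)^2-n^2}9=2(n+1)\phi$. This exceeds $G$, so every assignment is strictly stable. For dense tensors with $\phi=\Theta(n^2)$, that stiffness is $\Theta(n^3)$, while ours is $O(n^{3/2})$.

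## 4. Worst-Case Instances and Discussion

In this section $m$ is fixed, all affinity tensors have entries in $[0,1]$, and
$$\sigma=\sqrt{n/(m-1)},\qquad \Lambda=(m-1)n^{m-2}.$$
By (2), a lower bound $\rho\ge t\Lambda$ gives $\max_q|\alpha_q|\ge t(1-O(1/n))$.

**Theorem 3.**

*(i) For $n\ge m$ and $0\le t<n$, there is a tensor on which unperturbed HDGA, from the uniform start, enters an $m$-circle of distinct assignments without meeting a tie. This circle persists under every perturbation with $\alpha_2\le t$.*

*(ii) There is a constant $C_m$ such that, for large $n$, some 0/1 tensor has no $\rho$-stable global maximiser for any $\rho<(2\sigma-C_m)\Lambda$.*

*(iii) For $0<c<\sqrt2$ and large $n$, some tensor has no $c\sigma\Lambda$-stable assignment.*

*(iv) For large $n$, there is a tensor $H$ with the following property. If $R'$ is any tensor with $R'(x,\dots,x)$ constant on $\Pi$ and with entries of absolute value at most $\sigma/26$, then HDGA on $H+R'$ has no fixed point.*

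Starting from a global maximiser in (ii) shows that Theorem 2 is optimal up to an additive constant in the parameters.

**A persistent circle: proof of (i).** Take disjoint assignments $w_1,\dots,w_m$. Let $H^0$ be 1 on tuples with one entry from each $w_s$, and 0 elsewhere. Let $h=1/s$ on $w_s$ and $h=0$ on all other pairs. For small $\eta>0$, set
$$H_{e_1\dots e_m}=(1-\eta)H^0_{e_1\dots e_m}+\frac\eta m\sum_jh(e_j).$$

Suppose the $m-1$ current arguments are $w_1,\dots,w_j$ and uniform vectors. The gradient of $H^0$ is a positive constant on $w_{j+1}\cup\dots\cup w_m$ and zero elsewhere. The second term adds a positive multiple of $\eta h$ and a constant. So the unique maximiser is $w_{j+1}$, and HDGA generates $w_1,\dots,w_m$.

Now let the arguments be all the $w_j$ except $w_s$. The gradient of $H^0$ is $n^{m-1}$ on $w_s$ and zero elsewhere. The gradient of $R$ is $\alpha_2n^{m-2}$ on the other $w_j$ and zero elsewhere. If $(1-2\eta)n>t\ge\alpha_2$, the unique maximiser is $w_s$. ∎

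**A cycle with anchors.** For $2\le\ell<n$, let $N=n-\ell$ and
$$X=\{(i,i):i\le\ell\},\quad Y=\{(i,i+1):i<\ell\}\cup\{(\ell,1)\},\quad A=\{(i,i):i>\ell\}.$$
Let $Z$ contain all other pairs. For $0\le\theta<1$, define a tensor $T_{\ell,\theta}$ as follows. Its entry is 0 if two positions of the tuple lie in $X$ or two lie in $Y$. Otherwise its entry is $\theta^j$, where $j$ positions lie in $Z$ and $0^0=1$.

Write $x^X=X\cup A$ and $x^Y=Y\cup A$. For $x\in\Pi$, put
$$a=|x\cap X|,\quad b=|x\cap Y|,\quad f=|x\cap Z|,\quad W=|x\cap A|+\theta f,\quad \kappa=(m-1)W^{m-2}.$$
Then $a+b\le\ell$, with equality only if $x$ contains $X$ or $Y$. Direct expansion gives
$$S(x)=W^m+mW^{m-1}(a+b)+m(m-1)W^{m-2}ab.\tag{3}$$
The gradient $g_x$ equals $W^{m-1}+\kappa b$ on $X$ and $W^{m-1}+\kappa a$ on $Y$. It equals a constant $g_A\in[W^{m-1},(W+\ell)^{m-1}]$ on $A$, and $\theta g_A$ on $Z$. Comparing $x^X$ with $x^Y$ shows that
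$$\text{neither }x^X\text{ nor }x^Y\text{ is }\rho\text{-stable if }\rho<(m-1)N^{m-2}\ell.\tag{4}$$

**Proof of (ii).** Take $\theta=0$. Both $x^X$ and $x^Y$ have score $S^*=N^m+mN^{m-1}\ell$. Any other $x$ has either $a+b=\ell$, $ab=0$ and $W\le N-1$, or $a+b\le\ell-1$ and $W\le N$. So (3) gives
$$S^*-S(x)\ge m\min\Big\{(N-1)^{m-1},\ N^{m-2}\big(N-\tfrac{(m-1)\ell^2}4\big)\Big\}.\tag{5}$$
Choose $\ell=\lfloor2\sqrt{(n-3\sigma)/(m-1)}\rfloor=2\sigma-O(1)$. Then $N\ge n-2\sigma>(m-1)\ell^2/4$, so $x^X$ and $x^Y$ are the only maximisers. The bound in (4) equals $(2\sigma-O(1))\Lambda$. ∎

**Proof of (iii).** Fix $\theta>0$ with $1-2\theta>c/\sqrt2$. Take $\ell=\lfloor\sqrt2\sigma\rfloor$ and $\rho=c\sigma\Lambda$, and suppose that $x$ is $\rho$-stable. By (4), $f\ge1$ for large $n$.

We have $W\ge\theta N$, so $g_A\le2W^{m-1}$ for large $n$. Hence every value of $g_x$ outside $Z$ exceeds its value on $Z$ by at least $\Gamma=(1-2\theta)W^{m-1}$. Note that $\Gamma=\Omega(n^{m-1})$ and $\rho=o(\Gamma)$.

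The distances from $x$ to $x^X$ and $x^Y$ are $f+b$ and $f+a$. Stability against these two assignments gives
$$f(\Gamma-\rho)\le b\big(\rho+\kappa(a-b)\big),\qquad f(\Gamma-\rho)\le a\big(\rho+\kappa(b-a)\big).$$
Thus $a,b>0$. Divide by $b$ and $a$ respectively, add, and use $1/a+1/b\ge4/\ell$. This yields
$$f(\Gamma-\rho)\le\rho\ell/2\le c\,n^{m-1}/\sqrt2.$$
It follows that $f=O(1)$, so $W=(1-o(1))n$. The same inequality now gives $1-2\theta-o(1)\le c/\sqrt2$, a contradiction. ∎

**Arbitrary perturbations: proof of (iv).** Let the entries of $R'$ be at most $\delta$ in absolute value. By (1),
$$|R'(y-x,x,\dots,x)|\le2\delta\Lambda\,d(x,y)^2.$$
This is at most $8\delta\Lambda$ for a 2-cycle and $18\delta\Lambda$ for a 3-cycle. For a cycle $(i_1\dots i_\ell)$ with $\ell\ge3$, the vector $y-x$ is the sum of the vectors of the 3-cycles $(i_1\,i_j\,i_{j+1})$ for $2\le j<\ell$, minus those of the 2-cycles $(i_1\,i_j)$ for $3\le j<\ell$. Summing over cycles gives
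$$|R'(y-x,x,\dots,x)|\le26\delta\Lambda\,d(x,y)$$
for all $y$. So a fixed point for $H+R'$ is $26\delta\Lambda$-stable. Now apply (iii) with $c=1$. ∎

**Hardness below the threshold.** For fixed $c>2$ and large $n$, Theorem 2 always finds a $c\sigma\Lambda$-stable assignment that is no worse than the start. For $c<2$ the situation changes.

**Theorem 4.** *Fix $m\ge2$ and $0<c<2$. Given a rational tensor with entries in $[0,1]$ and $x_0\in\Pi$, it is NP-hard to decide whether some $c\sigma\Lambda$-stable $x$ has $S(x)\ge S(x_0)$.*

**Proof.** We reduce from MAX-CUT [5]. Let the graph have $n/2$ vertices, padded so that $n$ is large, and let $K\le n^2$ be the target. Fix a rational $c'\in(c,2)$, put $\ell=\lfloor c'\sigma\rfloor$, and take $x_0=x^X$.

Give vertex $v$ the block $\{2v-1,2v\}\times\{2v+3,2v+4\}$, with columns modulo $n$. The union $D$ of these blocks lies in $Z$. Each block has two perfect matchings, which we identify with the two sides of a cut. Assignments inside $D$ then correspond to cuts.

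Let $u(e,e')=1/8$ if $e,e'\in D$ belong to adjacent vertices and to opposite sides, and let $u(e,e')=0$ otherwise. Define $T'$ to be zero off $D^m$. On $D^m$, set
$$T'_{e_1\dots e_m}=n^{-m}\Big(S^*-\frac K{n^2}+\frac1{m(m-1)}\sum_{s\ne t}u(e_s,e_t)\Big).$$
These entries lie in $[0,(S^*+1)/n^m]\subseteq[0,1]$. Let $H=T_{\ell,0}+T'$. The two summands have disjoint supports, and $S(x_0)=S^*=n^m-O(n^{m-1})$.

By (4), $x^X$ and $x^Y$ are not $c\sigma\Lambda$-stable. Let $x$ be any other assignment, with $j=|x\cap D|<n$, and let $J$ be a large constant.

- If $j\le J$, then (5) gives $S(x)\le S^*-\Omega(n^{m-1})+J^m<S^*$.
- If $J\le j\le n-1$, then $S(x)\le(n-j)^m+(S^*+1)(j/n)^m$. This bound is convex in $j$ and is less than $S^*$ at both endpoints.

Finally, let $x\subseteq D$. Then $S(x)=S^*+(\mathrm{cut}(x)-K)/n^2$. Its gradient vanishes off $D$ and varies by less than 1 on $D$, so $x$ is strictly $c\sigma\Lambda$-stable. The answer is therefore yes exactly when some cut has size at least $K$. ∎

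**Further discussions.** Our results concern convergence and stationarity in the worst case. They do not bound the gap to the global optimum, and we report no experiments. If a fixed point of any score is acceptable, Theorems 2 and 3(iii) place the threshold between $(\sqrt2-o(1))\sigma$ and $2\sigma+O(1)$. We have not determined that constant.

## 5. Conclusion and Future Work

For fixed order, affinities in $[0,1]$ and large $n$, unmodified discrete gradient assignment has convergence threshold $\alpha_2=n$. Splitting long cycles lowers the required perturbation to $2\sqrt{n/(m-1)}+O(1)$, which is optimal among methods that do not lower the score. Future work includes closing the gap between $\sqrt2$ and 2, and testing cycle splitting on image data.

## Appendix: Proofs of Theorems 1 and 2

Each theorem rests on one lemma. Lemma 1 shows that $F$ is strictly convex along the directions that HDGA actually visits. Its sharp form uses the optimality of the Hungarian step to limit the overlaps among earlier iterates. Lemma 2 shows that every move of Algorithm 2 gains a fixed amount.

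**Lemma 1.** *Assume the hypotheses of Theorem 1. Let $M=(w_1,\dots,w_{m-2})$ and $x$ be assignments, and let $y$ maximise $F(\cdot,x,M)$ over $\Pi$. With $z=y-x$ and $d=d(x,y)$,*
$$F(z,z,M)\ge d(\beta-d)\,n^{m-2}.$$

**Proof.** The vector $z$ has $d$ entries $+1$ and $d$ entries $-1$. Hence
$$H(z,z,M)\ge-2d^2n^{m-2}.\tag{6}$$
For $m=2$ we have $R(z,z)=2d\alpha$, and the claim follows. Let $m\ge3$, and put $\Delta_r=\alpha_{r+1}-\alpha_r$. Thus $\Delta_1=\alpha$, $\Delta_2=(\gamma-1)\alpha$, and $\Delta_{r+1}=\gamma\Delta_r$ for $r\ge2$.

*Step 1: a single tuple.* Fix $\tau\in w_1\times\dots\times w_{m-2}$ with multiplicity $r$. Let $U$ and $V$ be the sets of pairs that occur in $\tau$ exactly $r$ and $r-1$ times. Checking cases gives
$$R(e,e',\tau)=\alpha_r+\Delta_r\big(1_U(e)+1_U(e')-1_U(e)1_U(e')\big)+1_{e=e'}\big(\Delta_{r+1}1_U(e)+\Delta_r1_V(e)\big).$$
Since the entries of $z$ sum to zero,
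$$R(z,z,\tau)=\Delta_{r+1}\sum_{e\in U}z_e^2+\Delta_r\sum_{e\in V}z_e^2-\Delta_r\Big(\sum_{e\in U}z_e\Big)^2.$$
As $|U|\le m-2$, Cauchy–Schwarz shows that this is nonnegative. If $r=1$, then $V$ is the complement of $U$, so
$$R(z,z,\tau)\ge\alpha\big(2d+(\gamma-m)\nu(\tau)\big),\tag{7}$$
where $\nu(\tau)$ counts the entries of $\tau$ in the support of $z$.

At least $(n)_{m-2}$ tuples have $r=1$. Together with (6), this proves the lemma in case (a), and also in case (b) for $m=3$. From now on assume (b) and $m\ge4$. For $j\le m-2$ we then have
$$(n-1)_j\ge n^j\big(1-\tfrac{m^2}{2n}\big)\ge\tfrac78n^j.$$

*Step 2: overlaps.* Let $\omega=\sum_s|w_s\cap\operatorname{supp}z|$. Call a pair of $y$ *shared* if it lies in one of $x,w_1,\dots,w_{m-2}$. There are at most $n-d+\omega$ shared pairs. We claim that, for $s\ne t$, every $e\in w_s\cap w_t$ lies in the row or the column of a shared pair.

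Up to an additive constant, the vector $R(\cdot,x,M)$ equals
$$v(e)=\sum_{\tau\in x\times w_1\times\dots\times w_{m-2}}\big(\alpha_{\mu(e,\tau)}-\alpha_{\mu(\tau)}\big).$$
Every summand is nonnegative, and $v$ vanishes on the unshared pairs of $y$. For $e\in w_s\cap w_t$, consider the tuples that have $e$ in one or both of these two positions and have no other repetition. They give
$$v(e)\ge2\alpha(n-1)_{m-2}+(\gamma-1)\alpha(n-1)_{m-3}\ge2\alpha n^{m-2}+\alpha n^{m-3}\big(\tfrac78(\gamma-1)-m^2\big)>2n^{m-1}.$$

Suppose the claim fails for $e$. Then $e\notin y$, and the two pairs of $y$ in its row and column are unshared. Exchange their columns, so that $e$ enters the assignment. This gains more than $2n^{m-1}$ from $R$ and loses at most $2n^{m-1}$ from $H$, contradicting the optimality of $y$.

The claim gives $|w_s\cap w_t|\le2(n-d+\omega)$, and therefore
$$\sum_{s<t}|w_s\cap w_t|\le m^2(n-d+\omega).$$

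*Step 3: summation.* By the union bound, at least $n^{m-2}-m^2(n-d+\omega)n^{m-4}$ tuples in Step 1 have $r=1$. Over the tuples with $r=1$, the sum of $\nu(\tau)$ is at least $\omega(n-1)_{m-3}$. So (7) gives
$$\frac{R(z,z,M)}\alpha\ge2dn^{m-2}-2dm^2(n-d+\omega)n^{m-4}+\tfrac78(\gamma-m)\,\omega\,n^{m-3}.$$
The terms in $\omega$ have a nonnegative sum, because $d\le n$ and $\frac78(\gamma-m)\ge2m^2$. Using $m^2\le n/2$, we obtain
$$R(z,z,M)\ge\alpha d\,(1+d/n)\,n^{m-2}\ge d(\alpha+d)\,n^{m-2}.$$
Adding (6) completes the proof. ∎

**Proof of Theorem 1.** Let $x_1$ be the first computed iterate. For $k\ge m$, put $\Phi_k=F(x_{k-m+1},\dots,x_k)$, and write
$$x=x_{k-m+1},\qquad y=x_k,\qquad M=(x_{k-m+2},\dots,x_{k-1}).$$
By symmetry, $y=H_d(F(\cdot,x,M))$ and $x_{k+1}=H_d(F(\cdot,y,M))$. Hence
$$\Phi_k=F(x,y,M)\ge F(x,x,M),\qquad \Phi_{k+1}\ge F(y,y,M).$$
Lemma 1 now gives
$$\Phi_{k+1}-\Phi_k\ge F(y,y,M)-2F(x,y,M)+F(x,x,M)\ge d(\beta-d)n^{m-2}\ge0,$$
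where $d=d(x,y)$.

If $x_{k+1}\ne x_k$, then $x\ne y$, because $H_d$ is deterministic. In that case $\Phi$ strictly increases. Since $\Phi$ takes finitely many values, the sequence is eventually constant.

Suppose now that $\beta\ge n+1$. For $1\le d\le n$ we have $d(\beta-d)\ge\beta-1\ge\beta/2$. Moreover,
$$0\le\Phi_k\le n^m+\tbinom m2\alpha_mn^{m-1}.$$
So the iterate changes at most $2n+m^2n\,\alpha_m/\beta=O(n)$ times for $k\ge m$. After $m-1$ consecutive steps without a change, it never changes again. The total number of iterations is therefore $O(n)$. ∎

**Lemma 2.** *Every move in step 3 or step 4 of Algorithm 2 raises $S$ by at least $m\varepsilon G$.*

**Proof.** By multilinearity, $0\le H(e,e',u,\dots,u)\le L$ for every $u$ on a segment between assignments. So (1) gives
$$S(x')-S(x)\ge m\big(g_x\cdot(x'-x)-\Lambda\,d(x,x')^2\big)\qquad(x'\in\Pi).\tag{8}$$

Let $x$ be the identity, and give the edge $i\to i'$ the weight $g_x(i,i')-g_x(i,i)$. Every weight is at least $-G$. The assignment $y$ maximises $g_x\cdot y-\lambda\,d(x,y)$. Hence each of its cycles of length $\ell\ge2$ has weight at least $\lambda\ell$, since otherwise dropping that cycle would improve $y$.

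In step 3, put $j=k-1=\lceil\sigma\rceil$. Each closed $k$-arc consists of $j$ edges of the cycle and one closing edge. Each edge of the cycle is used in this way by $j$ of the $\ell$ arcs. So the best arc has weight at least $j\lambda-G$. Since $\sigma^2+j^2\le2\sigma j+1$,
$$G+\Lambda(j+1)^2\le\Lambda(2\sigma j+2j+2)\le j\Lambda(2\sigma+4).$$
By (8), the gain is at least $mj\varepsilon\sigma\Lambda\ge m\varepsilon\sigma^2\Lambda=m\varepsilon G$.

In step 4, the number $t$ of changed rows satisfies $\varepsilon\sigma\le t<\varepsilon\sigma+k<(1+\varepsilon)\sigma+2$. By (8), the gain is at least $mt(\lambda-\Lambda t)\ge m\varepsilon\sigma\cdot\sigma\Lambda=m\varepsilon G$. ∎

**Proof of Theorem 2.** We have $0\le S\le nG$ on $\Pi$. By Lemma 2 there are at most $n/(m\varepsilon)$ moves, which gives the bound on the number of calls.

Consider the last call, and let $d=d(x,y)<\varepsilon\sigma$. By (8) and the optimality of $y$,
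$$S(y)-S(x)\ge md(\lambda-\Lambda d)\ge0.$$
For any $y'\ne y$, optimality and the triangle inequality give
$$g_x\cdot(y'-y)\le\lambda\big(d(x,y')-d(x,y)\big)\le\lambda\,d(y,y').$$
Replacing the $m-1$ arguments $x$ by $y$ one at a time shows that $\|g_y-g_x\|_\infty\le(m-1)Ld=\Lambda d$. Therefore
$$g_y\cdot(y'-y)\le(\lambda+2\Lambda d)\,d(y,y')<\big((2+3\varepsilon)\sigma+4\big)\Lambda\,d(y,y').$$
So $y$ is strictly $\rho$-stable for every $\rho$ in the stated range, and hence it is a fixed point. The last two claims follow from (2) with $G=n^{m-1}$ and $L=n^{m-2}$. ∎
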